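# Local linear drift estimation for α-stable stochastic differential equations with superlinear drift: a phase transition in the sampling step

Claude

*Autonomous unpublished manuscript*

**Abstract**: We consider the local linear drift estimator for a stationary stochastic differential equation driven by an α-stable Lévy motion, with a bounded, nondegenerate, Lipschitz noise coefficient. For Lipschitz drifts and $1<\alpha<2$ the estimator is known to have an α-stable limit. Here the drift is a smooth restoring force of order $|y|^p$, where $p>1$ and $\alpha+p>2$. With $n$ observations, step $\Delta\to0$, bandwidth $h\to0$ and $n\Delta h\to\infty$, the limit law after deterministic centering is decided by $\lambda_n=nh\Delta^{1+\alpha/(p-1)}$. It is α-stable if $\lambda_n\to0$, an explicit infinitely divisible law if $\lambda_n$ has a finite positive limit, and stable of index $\min(\alpha+p-1,2)$ if $\lambda_n\to\infty$. Under symmetric Cauchy noise the estimator is consistent if and only if $\lambda_n\to\infty$ and the drift has the same leading coefficient at both ends. For symmetric noise and a confining polynomial drift of degree at least three, suitably coarse sampling gives asymptotic normality at rate $(n\Delta)^{2\alpha/(3\alpha+4)}$ for every $0<\alpha<2$, with explicit bias and variance.

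**Keywords**: local linear estimator; stable Lévy motion; superlinear drift; phase transition; discretization bias; consistency.

**Mathematics Subject Classification**: 60G52; 60F05; 62G20; 62M05.

## 1 Introduction

Equations driven by stable noise describe systems in which a restoring force competes with occasional very large shocks. We consider

$$dX_t=\mu(X_t)\,dt+\sigma(X_{t-})\,dZ_t, \tag{1.1}$$

where $Z$ is a Lévy process with $Z_1\sim S_\alpha(1,\beta,0)$, $0<\alpha<2$, and $\beta=0$ if $\alpha=1$. Here $S_\kappa(s,b,0)$ is the law with characteristic exponent $-s^\kappa|t|^\kappa(1-ib\,\mathrm{sgn}(t)\tan\frac{\pi\kappa}2)$, read as $-s|t|$ when $\kappa=1$; see Sato [15]. The process is observed at $t_i=i\Delta$, $0\le i\le n$, and the drift is to be estimated at a point $x$.

Long and Qian [10] analysed the Nadaraya–Watson estimator for this problem. Song and Lin [16] treated the local linear estimator $\hat\mu(x)$, and Wang and Zhang [17] obtained similar results. For $1<\alpha<2$ and bandwidth $h$, the stochastic error has order $(n\Delta h)^{1/\alpha-1}$ and an α-stable limit. Thus it depends on the sampling only through the time span $T=n\Delta$. Song and Lin also remark that the estimator is inconsistent at $\alpha=1$.

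Later work obtains Gaussian limits by changing the estimator. Mies and Steland [12] and Mies [11] apply a bounded odd function to the increments. Kulyk and Masuda [9] use least absolute deviations in a parametric model. In [9], [10], [11] and [16] the drift grows at most linearly.

This excludes a standard example of (1.1), the double well $\mu(y)=y-y^3$. Bistable models with stable noise were used for climate records by Ditlevsen [4]. Since $\hat\mu(x)$ uses only increments that start within $O(h)$ of $x$, one might take the growth condition to be a technical convenience. We ask whether it is: *does the limit theorem for the local linear estimator survive a superlinear drift?*

It does so only under fine enough sampling. A drift of order $|y|^p$ brings any point back to distance $R=\Delta^{-1/(p-1)}$ in a time of order $\Delta$. Jumps larger than $R$ are therefore mostly undone before they are recorded. The number of such jumps that start in the kernel window is of order

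$$\lambda_n=n\Delta h\,R^{-\alpha}.$$

Under the assumptions of Section 2, which include $\alpha+p>2$, we find the limit law for each possible limit of $\lambda_n$ in $[0,\infty]$, and we expand the bias. There are three consequences.

- For $1<\alpha<2$, the α-stable limit at the usual rate holds if and only if $\lambda_n\to0$. For cubic drifts it can fail under the sampling conditions of [16].
- The unmodified estimator can be consistent for $\alpha\le1$. We give necessary and sufficient conditions at $\alpha=1$ and, under a symmetry condition, for $\alpha<1$.
- For symmetric noise and polynomial drift, discarding observations can improve the rate of the estimator by a power of $T$.

These are statements about $\hat\mu(x)$. We do not claim that it is optimal among all estimators, and robust methods can converge faster.

That a steep drift lightens tails is known; see Chechkin et al. [3], Samorodnitsky and Grigoriu [14], and Kulik and Pavlyukevich [8]. These papers identify the index $\alpha+p-1$ for the law of $X_t$ or for the stationary law. Mo and Wang [13] prove Gaussian limits for time averages under such drifts. Aryasova, Kulyk and Pavlyukevich [1] build a numerical scheme on the deterministic flow, and note its cutoff of order $\Delta^{-1/2}$ for the cubic drift. Transitions between limit laws occur for independent truncated variables (Chakrabarty and Samorodnitsky [2]) and for layered stable processes (Houdré and Kawai [6]). In our problem the dynamics produce the truncation. The main new ingredients are a tail asymptotic for one increment that is uniform across the scale $R$, and an expansion of the mean of that increment.

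Section 2 defines the estimator and lists the assumptions. Section 3 states the lemmas and the main results, and Section 4 proves them.

## 2 Local Linear Estimator and Assumptions

We write $\stackrel p\to$ and $\Rightarrow$ for convergence in probability and in law. The law of the solution started at $y$ is $P_y$. We put $\langle w\rangle=1+|w|$, and $C$ denotes a constant that may change from line to line.

Let $Y_i=(X_{t_{i+1}}-X_{t_i})/\Delta$ and $u_i=(X_{t_i}-x)/h$. The local linear estimator [5, 16] is the intercept in the least squares regression of $Y_i$ on $u_i$ with weights $K(u_i)$:

$$\hat\mu(x)=\frac{\hat s_2\hat t_0-\hat s_1\hat t_1}{\hat s_0\hat s_2-\hat s_1^2},\qquad \hat s_j=\frac1{nh}\sum_{i=0}^{n-1}K(u_i)u_i^j,\qquad \hat t_j=\frac1{nh}\sum_{i=0}^{n-1}K(u_i)u_i^jY_i. \tag{2.1}$$

We also write $\hat\mu(x)=\sum_i\hat w_iY_i$. The denominator is positive with probability tending to one. Let $\mu_n(x)$ be the deterministic number obtained from (2.1) by replacing each $\hat s_j$ and $\hat t_j$ with its expectation.

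Our assumptions are as follows.

**(A.1).** $\mu\in C^2(\mathbb R)$. There are $p>1$ with $\alpha+p>2$, and $a_+,a_->0$, such that

$$\lim_{y\to\pm\infty}\frac{\mu'(y)}{|y|^{p-1}}=-pa_\pm,\qquad |\mu''(y)|\le C\langle y\rangle^{p-2}.$$

**(A.2).** $\sigma$ is Lipschitz and $0<\sigma_0\le\sigma\le\sigma_1<\infty$.

**(A.3).** $X$ is stationary, and its invariant law has a density $f$ near $x$. The point $x$ is a Lebesgue point of $f$, and $f(x)>0$.

**(A.4).** $K$ is a bounded probability density with compact support.

**(A.5).** $h\to0$, $\Delta\to0$ and $n\Delta h\to\infty$.

Some statements also use a symmetry condition.

**(S).** $\beta=0$, and there is $x_0$ such that $\mu(x_0+y)+\mu(x_0-y)=o(y^{p-1})$ as $y\to\infty$.

**Remark 2.1.** Under (A.1) and (A.2), equation (1.1) has a unique nonexplosive solution [1]. The inequality $\alpha+p>2$ is automatic if $\alpha\ge1$ or $p\ge2$. Every polynomial of odd degree $p\ge3$ with negative leading coefficient satisfies (A.1). It also satisfies the drift condition in (S), with $x_0$ the mean of its complex roots. Condition (S) implies $a_+=a_-$.

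**Remark 2.2.** No mixing condition is assumed, since Lemma 3.3 provides one. If $\sigma$ is constant, the stationary solution satisfies (A.3) at almost every $x$ with respect to its invariant law. Indeed, for a fixed noise path the solution is then a $C^1$ function of its initial value, with derivative $\exp\int\mu'(X_s)ds>0$. Condition on everything except the size of the first jump larger than $\varepsilon$ in modulus. This shows that $X_1$ is absolutely continuous on the event that such a jump occurs before time 1. Now let $\varepsilon\to0$.

We use the following notation throughout:

$$q=p-1,\qquad\gamma=\alpha+q,\qquad R_s=s^{-1/q},\qquad R=R_\Delta,$$

$$\tau=n\Delta h,\qquad\lambda_n=\tau R^{-\alpha}=nhR^{-\gamma},\qquad\sigma_x=\sigma(x),\qquad f_x=f(x).$$

Note that $\gamma>1$. With $K_j=\int u^jK(u)du$, set

$$W(u)=K(u)\frac{K_2-uK_1}{K_2-K_1^2},\qquad\|W\|_\kappa=\Big(\int|W|^\kappa\Big)^{1/\kappa},\qquad\omega_\kappa=\frac{\int|W|^\kappa\,\mathrm{sgn}\,W}{\int|W|^\kappa},$$

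and $\Gamma_\mu(x)=\frac12\mu''(x)\int u^2W(u)du$.

The Lévy measure of $S_\kappa(s,b,0)$ has tails $C_\kappa s^\kappa\frac{1\pm b}2r^{-\kappa}$, where $C_\kappa=\frac2\pi\Gamma(\kappa)\sin\frac{\pi\kappa}2$. So $Z$ has Lévy measure $\nu(dz)=c_\pm|z|^{-1-\alpha}dz$ on $\pm z>0$, with $c_\pm=\alpha C_\alpha(1\pm\beta)/2$.

Let $\Phi_s$ be the flow of $\dot y=\mu(y)$; primes on $\Phi_s$ denote spatial derivatives. The flow of the leading term of $\mu$ is

$$\phi_u(z)=z\,(1+qa_\pm u|z|^q)^{-1/q},\qquad\pm z\ge0.$$

Let $\Pi$ be the image of $du\,\nu(dz)$ on $[0,1]\times\mathbb R$ under $(u,z)\mapsto\phi_u(z)$. It describes a jump that occurs at a uniform time within a step and is pulled back for the rest of the step. For $r>0$ we have

$$\nu\{z:\pm\phi_u(z)>r\}=\frac{c_\pm}\alpha\,(r^{-q}-qa_\pm u)_+^{\alpha/q}, \tag{2.2}$$

and hence

$$\Pi(\pm z>r)=k_\pm\Big[r^{-\gamma}-(r^{-q}-qa_\pm)_+^{\gamma/q}\Big],\qquad k_\pm=\frac{c_\pm}{\alpha\gamma a_\pm}. \tag{2.3}$$

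These tails are $(c_\pm/\alpha+o(1))r^{-\alpha}$ as $r\to0$, and equal $k_\pm r^{-\gamma}$ for large $r$. Put $k=k_++k_-$ and $H(r)=\min(r^{-\alpha},r^{-\gamma})$.

## 3 Technical Lemmas and Asymptotic Results

**Lemma 3.1.** *Assume (A.1), and let $\theta_s(w)=\min(1,s\langle w\rangle^q)$. There is $s_*\in(0,1]$ such that, for $0<s\le s_*$ and all $w,w'$,*

$$|\Phi_s(w)|\le C\min(\langle w\rangle,R_s),\qquad|\Phi_s(w)-w|\le C\langle w\rangle\theta_s(w), \tag{3.1}$$

$$|\Phi_s'(w)-1|\le C\theta_s(w),\qquad|\Phi_s''(w)|\le C\theta_s(w)/\langle w\rangle, \tag{3.2}$$

$$|\Phi_s'(w)-\Phi_s'(w')|\le C(|w-w'|/R_s)^{q\wedge1}. \tag{3.3}$$

*If $r\to\infty$, $sr^q\to u\in[0,\infty)$ and $w/r\to z\in\mathbb R$, then $\Phi_s(w)/r\to\phi_u(z)$ and $\Phi_s'(w)\to\phi_u'(z)$.*

**Lemma 3.2.** *Assume (A.1) and (A.2), and let $D=X_\Delta-X_0$. For $|y-x|\le1$, $\Delta\le s_*$ and $r\ge1$,*

$$E_y(D^2\wedge1)+\big|E_y[D1_{\{|D|\le1\}}]\big|\le C\Delta,\qquad P_y(|D|>r)\le CR^{-\gamma}H(r/R). \tag{3.4}$$

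*As $\Delta\to0$, $y\to x$ and $r\to\infty$, with no relation imposed between them,*

$$P_y(\pm D>r)=R^{-\gamma}\Big[\sigma_x^\alpha\,\Pi(\pm z>r/R)+o\big(H(r/R)\big)\Big]. \tag{3.5}$$

**Remark 3.1.** The tail bound in (3.4) equals $C\min(\Delta r^{-\alpha},r^{-\gamma})$. Since $\gamma>1$, the increment is integrable even when $Z_1$ is not. So $\mu_n(x)$ is well defined for large $n$.

**Lemma 3.3.** *Under (A.1) and (A.2) there is a unique invariant law $F$, and $\sup_y\|P_y(X_t\in\cdot)-F\|_{TV}\le Ce^{-t/C}$. Assume also (A.3) and (A.5), and let $g_n$ be bounded measurable functions vanishing outside a fixed compact set. Then*

$$\mathrm{Var}\Big(\frac1{nh}\sum_{i=0}^{n-1}g_n(u_i)\Big)\le\frac{C\|g_n\|_\infty^2}\tau. \tag{3.6}$$

*In particular, $(nh)^{-1}\sum_ig(u_i)\stackrel p\to f_x\int g$ for each bounded measurable $g$ with compact support.*

**Remark 3.2.** Uniform ergodicity under superlinear drift is known in related settings; see [13]. We give a short proof that covers ours.

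**Theorem 3.1.** *Assume (A.1)–(A.5).*

*(i) If $\lambda_n\to0$ and $\alpha>1$, then*

$$\tau^{1-1/\alpha}\big(\hat\mu(x)-\mu_n(x)\big)\Rightarrow S_\alpha\big(\sigma_xf_x^{1/\alpha-1}\|W\|_\alpha,\ \beta\omega_\alpha,\ 0\big).$$

*For $\alpha\le1$ the same holds with another deterministic sequence in place of $\mu_n(x)$.*

*(ii) If $\lambda_n\to\lambda\in(0,\infty)$, then $\tau R^{-1}(\hat\mu(x)-\mu_n(x))\Rightarrow\xi_\lambda$, where*

$$\log Ee^{it\xi_\lambda}=\lambda\sigma_x^\alpha f_x\iint\Big(e^{itW(u)z/f_x}-1-\frac{itW(u)z}{f_x}\Big)\Pi(dz)\,du.$$

*(iii) If $\lambda_n\to\infty$ and $\gamma<2$, then*

$$\Delta(nh)^{1-1/\gamma}\big(\hat\mu(x)-\mu_n(x)\big)\Rightarrow S_\gamma\Big(\Big(\frac{k\sigma_x^\alpha}{C_\gamma}\Big)^{1/\gamma}f_x^{1/\gamma-1}\|W\|_\gamma,\ \frac{k_+-k_-}k\,\omega_\gamma,\ 0\Big).$$

*(iv) If $\lambda_n\to\infty$ and $\gamma=2$, then*

$$\Delta\sqrt{nh/\log\lambda_n}\,\big(\hat\mu(x)-\mu_n(x)\big)\Rightarrow N\big(0,\ k\sigma_x^\alpha\|W\|_2^2/f_x\big).$$

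*(v) If $\lambda_n\to\infty$ and $\gamma>2$, then*

$$\sqrt{\tau R^{\alpha-2}}\,\big(\hat\mu(x)-\mu_n(x)\big)\Rightarrow N\big(0,\ v\sigma_x^\alpha\|W\|_2^2/f_x\big),$$

*where*

$$v=\int z^2\,\Pi(dz)=\frac{\Gamma(\frac{2-\alpha}q)\Gamma(\frac\alpha q)}{(\gamma-2)\Gamma(\frac2q)}\sum_\pm c_\pm(qa_\pm)^{(\alpha-2)/q}.$$

*In cases (iv) and (v) we also have*

$$\frac{\hat\mu(x)-\mu_n(x)}{(\sum_i\hat w_i^2Y_i^2)^{1/2}}\Rightarrow N(0,1). \tag{3.7}$$

**Theorem 3.2.** *Assume (A.1)–(A.5). Then $\mu_n(x)=\mu(x)+h^2\Gamma_\mu(x)+o(h^2)+e_n$, where $e_n$ satisfies the following.*

*(i) If $p\le\alpha$, then $e_n=O(\Delta\log(1/\Delta))$. If $p>\alpha$, then $e_n=\Delta^{(\alpha-1)/q}(b_1\sigma_x^\alpha+o(1))$, with*

$$b_1=\frac{\Gamma(\frac{1-\alpha}q)\Gamma(\frac\alpha q)}{(\gamma-1)\Gamma(\frac1q)}\Big[c_+(qa_+)^{(\alpha-1)/q}-c_-(qa_-)^{(\alpha-1)/q}\Big]\quad\text{for }\alpha\ne1,$$

*and $b_1=(\pi q)^{-1}\log(a_-/a_+)$ for $\alpha=1$.*

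*(ii) Assume also (S). If $q\le\alpha$, then $e_n=O(\Delta\log(1/\Delta))$. If $q>\alpha$, then*

$$e_n=-\Delta^{\alpha/q}\big(b_2\sigma_x^\alpha\,(x-x_0)+o(1)\big),\qquad b_2=\frac{2c_+(qa_+)^{\alpha/q}\,|\Gamma(-\frac\alpha q)|\,\Gamma(\frac{p+\alpha}q)}{\gamma\,\Gamma(\frac pq)}.$$

**Theorem 3.3.** *Assume (A.1)–(A.5).*

*(i) Let $1<\alpha<2$. Then $\hat\mu(x)\stackrel p\to\mu(x)$. There is a deterministic sequence $d_n$ for which $\tau^{1-1/\alpha}(\hat\mu(x)-d_n)$ has a nondegenerate α-stable limit if and only if $\lambda_n\to0$.*

*(ii) Let $\alpha=1$. Then $\hat\mu(x)$ is consistent if and only if $\lambda_n\to\infty$ and $a_+=a_-$. Whenever $\lambda_n\to\infty$,*

$$\hat\mu(x)\stackrel p\to\mu(x)+\frac{\sigma(x)}{\pi(p-1)}\log\frac{a_-}{a_+}.$$

*(iii) Let $\alpha<1$. If $b_1\ne0$, then $\hat\mu(x)$ is inconsistent. Under (S), it is consistent if and only if*

$$\begin{cases}nh\Delta^{\gamma/(\gamma-1)}\to\infty&\text{when }\gamma<2,\\ nh\Delta^2/\log(1/\Delta)\to\infty&\text{when }\gamma=2,\\ nh\Delta^{1+(2-\alpha)/q}\to\infty&\text{when }\gamma>2.\end{cases}$$

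**Corollary 3.1.** *Let $\mu$ be a polynomial of odd degree $p\ge3$ with negative leading coefficient. Let $\beta=0$ and $0<\alpha<2$, and assume (A.2)–(A.5). Put $r_n=(nh\Delta^{1+(2-\alpha)/q})^{1/2}$. If $\lambda_n\to\infty$ and $r_n(h^2+\Delta^{\alpha/q})=O(1)$, then*

$$r_n\Big(\hat\mu(x)-\mu(x)-h^2\Gamma_\mu(x)+b_2\sigma_x^\alpha\,(x-x_0)\Delta^{\alpha/q}\Big)\Rightarrow N\big(0,\ v\sigma_x^\alpha\|W\|_2^2/f_x\big).$$

*With $T=n\Delta$, these conditions hold for $h\asymp T^{-\alpha/(3\alpha+4)}$ and $\Delta\asymp T^{-2q/(3\alpha+4)}$. Then $r_n\asymp T^{2\alpha/(3\alpha+4)}$.*

**Remark 3.3.** Take $dX_t=(X_t-X_t^3)dt+dZ_t$ with Cauchy noise and a symmetric kernel. The estimator is consistent exactly when $nh\Delta^{3/2}\to\infty$. If also $nh\Delta^{3/2}(h^4+\Delta)=O(1)$, then

$$\sqrt{nh\Delta^{3/2}}\Big(\hat\mu(x)-\mu(x)+3K_2xh^2+\frac{8\sqrt2}{3\pi}x\sqrt\Delta\Big)\Rightarrow N\Big(0,\frac{\sqrt2\int K^2}{f(x)}\Big).$$

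**Remark 3.4.** We compare with Song and Lin [16], for $1<\alpha<2$. If $W\ge0$, the limit in Theorem 3.1(i) is theirs. If $W$ changes sign, as it does for every one-sided kernel, our skewness parameter carries the additional factor $\omega_\alpha$.

Their sampling conditions are $\tau^{1-1/\alpha}h^2=O(1)$ and $\tau^{1-1/\alpha}\Delta^{1/\alpha'}=O(1)$ for some $\alpha'>\alpha$. For $p\ge3$ we can choose $\vartheta$ with $\alpha/q<\vartheta<1/(\alpha-1)$. Then $\tau\asymp\Delta^{-\vartheta}$ and $h=\Delta$ satisfy these conditions, but $\lambda_n\to\infty$ and our limit is Gaussian. So the growth restriction in [16] cannot simply be dropped.

**Remark 3.5.** In the model of Corollary 3.1, let $1<\alpha<2$ and $\Gamma_\mu(x)\ne0$. If $\lambda_n\to0$, Theorems 3.1 and 3.2 show that the error has exact order $h^2+(Th)^{1/\alpha-1}$. The rate is then at best $T^{2(\alpha-1)/(3\alpha-1)}$. But

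$$\frac{2\alpha}{3\alpha+4}-\frac{2(\alpha-1)}{3\alpha-1}=\frac{4(2-\alpha)}{(3\alpha+4)(3\alpha-1)}>0.$$

Hence the same estimator converges polynomially faster on a suitable subsample of a finely observed path.

## 4 Proofs

**Proof of Lemma 3.1.** By (A.1), $\mu'\le L$ for some $L\ge0$, and $|\mu^{(j)}(y)|\le C\langle y\rangle^{p-j}$ for $j=0,1,2$. There are also $M\ge1$ and $c_0>0$ such that $-\mathrm{sgn}(y)\mu(y)\ge c_0|y|^p$ for $|y|\ge M$. Comparison with $\dot z=-c_0z^p$ gives

$$|\Phi_s(w)|\le\max\big\{M,\ \min(|w|,(qc_0s)^{-1/q})\big\}.$$

This yields the first bound in (3.1). It also gives $|\Phi_s(w)-w|\le\int_0^s|\mu(\Phi_t(w))|dt\le Cs\langle w\rangle^p$, and the second bound follows. Next,

$$\Phi_s'(w)=\exp\int_0^s\mu'(\Phi_t(w))\,dt\in(0,e^L], \tag{4.1}$$

which gives the first bound in (3.2).

For the second, fix a small $c_1>0$. If $s\langle w\rangle^q\le c_1$, then $\langle\Phi_t(w)\rangle\asymp\langle w\rangle$ for $t\le s$, by (3.1). Hence

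$$|\Phi_s''(w)|=\Phi_s'(w)\Big|\int_0^s\mu''(\Phi_t(w))\Phi_t'(w)\,dt\Big|\le Cs\langle w\rangle^{q-1}.$$

If $s\langle w\rangle^q>c_1$ and $s_*$ is small, then $|w|\ge M$. Differentiating $\Phi_s'(w)=\mu(\Phi_s(w))/\mu(w)$ gives

$$|\Phi_s''(w)|=\Phi_s'(w)\frac{|\mu'(\Phi_s(w))-\mu'(w)|}{|\mu(w)|}\le\frac C{\langle w\rangle}.$$

This proves (3.2). If $q\ge1$ it implies $|\Phi_s''|\le C/R_s$. If $q<1$, integrating $s\langle w\rangle^{q-1}$ over an interval of length $l$ gives at most $Csl^q$. In both cases (3.3) follows.

Finally, $t\mapsto\Phi_{t/r^q}(w)/r$ solves the equation with vector field $z\mapsto r^{-p}\mu(rz)$. This field and its derivative converge locally uniformly to the field of $\phi$ and its derivative. Continuous dependence of solutions and (4.1) give the last assertion. ∎

**Proof of Lemma 3.2.** Let $\chi(z)$ equal $0$, $z1_{\{|z|\le1\}}$ or $z$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. Put

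$$\mathcal Ag(w)=\int\big[g(w+z)-g(w)-g'(w)\chi(z)\big]\nu(dz).$$

Strict stability gives $\mathcal A[g(\cdot/r)](w)=r^{-\alpha}(\mathcal Ag)(w/r)$. So the generator of $X$ is $\mu g'+\sigma^\alpha\mathcal Ag$, and

$$\|G^{(j)}\|_\infty\le Cr^{-j}\ \ (j=0,1,2)\quad\text{implies}\quad\|\mathcal AG\|_\infty\le C'r^{-\alpha}. \tag{4.2}$$

Let $g\in C_b^2$ and $\Delta\le s_*$. By Lemma 3.1, the function $(t,w)\mapsto g(\Phi_{\Delta-t}(w))$ is bounded together with its first two spatial derivatives. It is annihilated by $\partial_t+\mu\partial_w$. The local martingale in Itô's formula is therefore bounded, and we obtain the classical variation of constants identity

$$E_yg(X_\Delta)=g(\Phi_\Delta(y))+\int_0^\Delta E_y\big[\sigma^\alpha\mathcal A(g\circ\Phi_s)\big](X_{\Delta-s})\,ds. \tag{4.3}$$

**Proof of (3.4):** Taking $g=g_0(\cdot-y)$ shows that $|E_yg_0(D)-g_0(0)|\le C\Delta$ for each fixed $g_0\in C_b^2$ and $|y-x|\le1$. Choose first $g_0(z)=2z^2/(1+z^2)$, and then a function equal to $z$ on $[-1,1]$. This proves the first bound.

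Let $\psi\in C_b^2$ vanish on $[-\frac12,\frac12]$, let $r\ge1$, and put $G_s=\psi(\Phi_s/r)$. By (3.1), $G_s\equiv0$ when $sr^q$ exceeds a constant $C_*$. Also, $\psi'(\Phi_s(w)/r)\ne0$ forces $\langle w\rangle\ge r/C$, and then $|\Phi_s''(w)|\le C/r$. Thus $G_s$ satisfies (4.2). Taking $\psi\ge0$ with $\psi=1$ outside $(-1,1)$, we get from (4.3), for every $y\in\mathbb R$,

$$P_y(|X_\Delta|>r)\le Cr^{-\alpha}\min(\Delta,r^{-q})\qquad\text{if }r\ge\max(1,2|\Phi_\Delta(y)|). \tag{4.4}$$

This gives the tail bound in (3.4) for large $r$. For bounded $r$ it follows from the first bound.

**Proof of (3.5):** Put $\ell=\Delta r^q$ and substitute $s=ur^{-q}$ in (4.3). For any $\psi$ as above and large $r$,

$$r^\gamma E_y\psi(X_\Delta/r)=\int_0^{\ell\wedge C_*}E_y\big[\sigma^\alpha r^\alpha\mathcal AG_s\big](X_{\Delta-s})\,du.$$

The function in brackets is uniformly bounded. For $|w-x|\le1$ and large $r$, $G_s$ vanishes near $w$, so

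$$r^\alpha\mathcal AG_s(w)=\int\psi\big(\Phi_s(w+rz)/r\big)\,\nu(dz).$$

The integrand is bounded and vanishes on a fixed neighbourhood of $z=0$. By Lemma 3.1, the integral converges to $\int\psi(\phi_u(z))\nu(dz)$, uniformly in $u\le C_*$ and $|w-x|\le1$. By (3.4), $X_{\Delta-s}\to x$ in probability, uniformly in $s\le\Delta$. We may take $C_*$ so large that $\psi\circ\phi_u\equiv0$ for $u>C_*$. Therefore

$$r^\gamma E_y\psi(X_\Delta/r)=\sigma_x^\alpha\int_0^\ell\!\!\int\psi(\phi_u(z))\,\nu(dz)\,du+o(\ell\wedge1).$$

Now approximate $1_{\{\pm z>1\}}$ from above and below by functions $\psi$ that differ from it only within distance $\eta$ of $\pm1$. The expression (2.2) is uniformly continuous for thresholds near 1 and $u\ge0$, and it vanishes for large $u$. So the approximation changes the double integral by at most $\epsilon(\eta)(\ell\wedge1)$, where $\epsilon(\eta)\to0$ as $\eta\to0$. Since $y/r\to0$, we obtain

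$$r^\gamma P_y(\pm D>r)=\sigma_x^\alpha k_\pm\big[1-(1-qa_\pm\ell)_+^{\gamma/q}\big]+o(\ell\wedge1).$$

As $\ell=(r/R)^q$, this is (3.5). ∎

**Proof of Lemma 3.3.** Write $Q_t$ for the transition kernel of $X$. After a reflection we may assume $c_+>0$. Let $\tilde Q_t$ be the kernel obtained when the jumps of $Z$ larger than 1 are removed. Then $Q_t\ge e^{-t\nu(1,\infty)}\tilde Q_t$.

Since $\Phi_{s_*}$ is bounded, (4.4) gives a bounded interval $J$ with $Q_{s_*}(y,J)\ge\frac12$ for all $y$. It also gives $r$ such that $\tilde Q_t(y,[-r,r])\ge\frac12$ for $y\in J$ and $t\le s_*$.

Put $U=[r+\sigma_1,r+\sigma_1+1]$. For $|w|\le r$, the image of $\nu|_{(1,\infty)}$ under $z\mapsto w+\sigma(w)z$ has a density bounded below on $U$, uniformly in $w$. Keeping only the paths with exactly one jump larger than 1, we get

$$Q_{s_*}(y,\cdot)\ge C^{-1}\int_0^{s_*}\!\!\int_U\tilde Q_{s_*-t}(w,\cdot)\,dw\,dt,\qquad y\in J.$$

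The right side is a nonzero measure that does not depend on $y$. Thus $Q_{2s_*}$ satisfies Doeblin's condition, and the first assertion follows.

By (A.3), $E|g_n(u_0)|\le Ch\|g_n\|_\infty$. Hence

$$|\mathrm{Cov}(g_n(u_0),g_n(u_j))|\le Ch\|g_n\|_\infty^2e^{-j\Delta/C},$$

and summation gives (3.6). Finally, $h^{-1}Eg(u_0)=\int g(u)f(x+hu)du\to f_x\int g$, because $x$ is a Lebesgue point. ∎

**Proof of Theorem 3.1.** In cases (i)–(v) respectively, put

$$\rho=\lambda_n^{1/\alpha},\quad1,\quad\lambda_n^{1/\gamma},\quad(\lambda_n\log\lambda_n)^{1/2},\quad\lambda_n^{1/2},$$

and let $B=\rho R$. In each case the norming factor in the theorem is $\tau/B$, and $B\to\infty$. We have $\tau/B^2=\tau^{1-2/\alpha}$ in case (i), and $\tau/B^2\le CR^{\alpha-2}$ otherwise.

**Step 1: centering.** Call case (i) with $\alpha\le1$ *exceptional*, and all other cases *regular*. Let $\chi_0(z)=z$ in the regular cases and $\chi_0(z)=\max(-1,\min(z,1))$ in the exceptional one. Define

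$$m(y)=\frac B\Delta E_y\chi_0(D/B),\qquad M_n=1+\sup_{|y-x|\le1}|m(y)|.$$

Integrating (3.4) gives $M_n\le C$ if $\alpha>1$. If $\alpha\le1$, it gives $M_n\le CR^{1-\alpha}\log R$ in the regular cases. In the exceptional case it gives $M_n\le CB^{1-\alpha}\log B$, where $B^\alpha=\tau$. So in every case

$$\tau M_n^2/B^2\to0. \tag{4.5}$$

**Step 2: one increment.** Take any $y_n\to x$ and put $\Lambda_n=nh\,P_{y_n}(D/B\in\cdot)$. Note that $\lambda_nH(\rho r)\le Cr^{-\kappa}$ for all $r>0$. Here $\kappa=\alpha$ in case (i) and $\kappa=\gamma$ otherwise, and in case (ii) either value may be used. By (3.5) and (2.3), for fixed $r>0$,

$$\Lambda_n(\pm z>r)=\lambda_n\big[\sigma_x^\alpha\Pi(\pm z>\rho r)+o(H(\rho r))\big]\to\sigma_x^\alpha\Lambda(\pm z>r). \tag{4.6}$$

The measure $\Lambda$ is $\nu$ in case (i) and $\lambda\Pi$ in case (ii). It has tails $k_\pm r^{-\gamma}$ in case (iii), and it is zero in cases (iv) and (v).

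For $\delta>0$ write

$$\int(z^2\wedge\delta^2)\Lambda_n(dz)=2\int_0^\delta r\,\Lambda_n(|z|>r)\,dr,$$

and split the integral at $N/B$, with $N\ge1$ fixed. By (3.4), the lower part is at most $CN^2\tau/B^2\to0$. The same bound holds for $\lambda_n\int_0^{N/B}rH(\rho r)dr$. On the upper part (3.5) applies. Its error is an arbitrarily small multiple of $\lambda_nH(\rho r)$ once $N$ and $n$ are large. Moreover, $\lambda_n\int_0^\delta rH(\rho r)dr$ is bounded in all five cases. Hence

$$\int(z^2\wedge\delta^2)\Lambda_n(dz)=\sigma_x^\alpha\frac{\lambda_n}{\rho^2}\int(z^2\wedge\delta^2\rho^2)\,\Pi(dz)+o(1). \tag{4.7}$$

The main term is $O(\delta^{2-\alpha})$ in cases (i) and (ii), and $O(\delta^{2-\gamma})$ in case (iii). In case (iv) the last integral is asymptotic to $2k\log\rho\sim k\log\lambda_n$, so the main term tends to $\sigma_x^\alpha k$. In case (v) it tends to $\sigma_x^\alpha v$. Accordingly, put $v_0=0,0,0,k,v$ in the five cases.

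In the regular cases we may take $\kappa>1$, and (3.4) gives, for $N\ge1$,

$$\int_N^\infty\Lambda_n(|z|>r)\,dr\le CN^{1-\kappa}. \tag{4.8}$$

Now expand $e^{itz}$ to second order on $|z|\le\delta$ and use (4.7). On $|z|>\delta$ use (4.6), together with (4.8) when $\chi_0$ is unbounded. Letting $\delta\to0$, we obtain, locally uniformly in $t$,

$$\int\big(e^{itz}-1-it\chi_0(z)\big)\Lambda_n(dz)\to\sigma_x^\alpha\Psi(t),$$

where

$$\Psi(t)=-\frac{v_0t^2}2+\int\big(e^{itz}-1-it\chi_0(z)\big)\Lambda(dz).$$

By (4.5), $nh(\Delta M_n/B)^2\to0$. It follows that

$$E_y\exp\Big(it\,\frac{D-\Delta m(y)}B\Big)=1+\frac{\sigma_x^\alpha\Psi(t)+o(1)}{nh}. \tag{4.9}$$

Since $y_n\to x$ was arbitrary, this holds uniformly for bounded $t$ and $|y-x|\le Ch$.

**Step 3: the weighted sum.** For bounded measurable $g$ with compact support, put

$$V_n(g)=\frac\Delta B\sum_{i=0}^{n-1}g(u_i)\big(Y_i-m(X_{t_i})\big).$$

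There are $O_p(nh)$ nonzero terms. By the Markov property, (4.9) and Lemma 3.3, the product of their successive conditional characteristic functions is

$$\exp\Big\{\frac{\sigma_x^\alpha}{nh}\sum_i\Psi(tg(u_i))+o_p(1)\Big\}\stackrel p\to\exp\Big\{\sigma_x^\alpha f_x\int\Psi(tg(u))\,du\Big\}. \tag{4.10}$$

We use the principle of conditioning (Jakubowski [7]): if this product for an adapted array converges in probability to a nonzero constant, then the characteristic function of the sum converges to the same constant. Hence $V_n(g)$ converges in law, and its limit has the characteristic function on the right of (4.10).

**Step 4: the estimator.** Let $(A_0,A_1)$ solve

$$E\big[K(u_0)u_0^j\,(m(X_0)-A_0-A_1u_0)\big]=0,\qquad j=0,1.$$

Since $E\hat s_j\to f_xK_j$ and $K_2>K_1^2$, we have $|A_0|+|A_1|\le CM_n$. In the regular cases $A_0=\mu_n(x)$. Local linear regression reproduces linear functions, so

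$$\hat\mu(x)-A_0=\frac{\hat s_2U_0-\hat s_1U_1}{\hat s_0\hat s_2-\hat s_1^2},\qquad U_j=\frac1{nh}\sum_iK(u_i)u_i^j(Y_i-A_0-A_1u_i).$$

Add and subtract $m(X_{t_i})$. The definition of $(A_0,A_1)$ and (3.6) give

$$U_j=\frac B\tau V_n(u^jK)+O_p(M_n\tau^{-1/2}).$$

The remainder is $o_p(B/\tau)$ by (4.5). Each $V_n(u^jK)$ is tight, and $\hat s_j\stackrel p\to f_xK_j$. Therefore

$$\frac\tau B\big(\hat\mu(x)-A_0\big)=V_n(W/f_x)+o_p(1).$$

With (4.10), this proves the limits in (ii), (iv) and (v). If $\Psi$ is the exponent of $S_\kappa(s,b,0)$, then $\sigma_x^\alpha f_x\int\Psi(tW(u)/f_x)du$ is the exponent of

$$S_\kappa\big(s(\sigma_x^\alpha f_x)^{1/\kappa}\|W\|_\kappa/f_x,\ b\omega_\kappa,\ 0\big).$$

This proves (iii), and (i) for $\alpha>1$. In the exceptional case $\Psi$ differs from the exponent of $Z_1$ by a linear function of $t$, which we absorb in the centering.

To compute $v$ we use the beta integral

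$$\int_0^\infty z^{s-1}(1+Az^q)^{-l}dz=\frac{A^{-s/q}}q\,\frac{\Gamma(s/q)\Gamma(l-s/q)}{\Gamma(l)},\qquad0<s<ql. \tag{4.11}$$

Take $s=2-\alpha$, $l=2/q$ and $A=qa_\pm u$, and integrate over $u\in[0,1]$. This gives the stated formula. For later use, integration by parts shows that (4.11) also holds for $-q<s<0$ if $(1+Az^q)^{-l}$ is replaced by $(1+Az^q)^{-l}-1$.

**Step 5: studentization.** In cases (iv) and (v), let $\zeta_i=\Delta Y_i/B$ and let $g$ be as in Step 3. By (4.7) and Lemma 3.3, the conditional means of $g(u_i)(\zeta_i^2\wedge\delta^2)$ sum to $v_0\sigma_x^\alpha f_x\int g+o_p(1)$. The corresponding martingale has variance at most $C\delta^2$ for $\delta\le1$. By (4.6), with probability tending to one no index $i$ has both $g(u_i)\ne0$ and $|\zeta_i|>\delta$. Letting $\delta\to0$ gives

$$\sum_ig(u_i)\zeta_i^2\stackrel p\to v_0\sigma_x^\alpha f_x\int g.$$

Apply this to $g=u^jK^2$ for $j=0,1,2$. We get $(\tau/B)^2\sum_i\hat w_i^2Y_i^2\stackrel p\to v_0\sigma_x^\alpha\|W\|_2^2/f_x$, and (3.7) follows. ∎

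**Proof of Theorem 3.2.** Let $m_\Delta(y)=E_yD/\Delta$. Then $\mu_n(x)=\int W_n(u)m_\Delta(x+hu)du$, where

$$W_n(u)=K(u)f(x+hu)\frac{E\hat s_2-uE\hat s_1}{E\hat s_0E\hat s_2-(E\hat s_1)^2}.$$

We have $\int W_n=1$, $\int uW_n=0$ and $W_n\to W$ in $L^1$. Taylor's formula gives the stated decomposition, with

$$e_n=\int W_n(u)\,(m_\Delta-\mu)(x+hu)\,du.$$

So it suffices to prove the expansions for $m_\Delta(y)-\mu(y)$ as $\Delta\to0$ and $y\to x$.

**Proof of (i):** Suppose first that $p>\alpha$. Put $\tilde\Phi_s(z)=\Phi_s(R_sz)/R_s$, so that

$$\mathcal A\Phi_s(w)=R_s^{1-\alpha}\,\mathcal A\tilde\Phi_s(w/R_s).$$

By Lemma 3.1, $\tilde\Phi_s$ and $\tilde\Phi_s'$ are bounded and $\tilde\Phi_s'$ is Hölder of order $q\wedge1$, all uniformly in $s$. The integrand of $\mathcal A\tilde\Phi_s$ is therefore bounded by a constant times

$$|z|\wedge1\quad(\alpha<1),\qquad|z|^{p\wedge2}\wedge1\quad(\alpha=1),\qquad|z|^{p\wedge2}\wedge|z|\quad(\alpha>1).$$

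Each bound is $\nu$-integrable. Dominated convergence and Lemma 3.1 give

$$\|\mathcal A\Phi_s\|_\infty\le CR_s^{1-\alpha},\qquad R_s^{\alpha-1}\mathcal A\Phi_s(w)\to I_1:=\int\big(\phi_1(z)-\chi(z)\big)\nu(dz) \tag{4.12}$$

as $s\to0$, locally uniformly in $w$.

Suppose next that $p\le\alpha$, so that $q<1<\alpha$. By (3.2) and (3.3), the integrand of $\mathcal A\Phi_s$ is bounded by $C\min(sz^2,s|z|^p,|z|)$. Splitting at $|z|=1$ and $|z|=R_s$ gives

$$\|\mathcal A\Phi_s\|_\infty\le Cs\log(e/s). \tag{4.13}$$

Now apply (4.3) with $g=\Phi_\varepsilon$ and let $\varepsilon\to0$. On the left, $|\Phi_\varepsilon(X_\Delta)|\le C\langle X_\Delta\rangle$, which is integrable. On the right, $\|\mathcal A\Phi_{s+\varepsilon}\|_\infty\le C(1+R_s^{1-\alpha})$, which is integrable in $s$ because $\gamma>1$. Since $\Phi_\Delta(y)=y+\Delta\mu(y)+O(\Delta^2)$, we obtain

$$m_\Delta(y)-\mu(y)=\int_0^1E_y\big[\sigma^\alpha\mathcal A\Phi_{u\Delta}\big](X_{(1-u)\Delta})\,du+O(\Delta). \tag{4.14}$$

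For $p\le\alpha$ the claim follows from (4.13). For $p>\alpha$ we have $\Delta=o(R^{1-\alpha})$, and $X_{(1-u)\Delta}\stackrel p\to x$. So (4.12) gives

$$R^{\alpha-1}\big(m_\Delta(y)-\mu(y)\big)\to\sigma_x^\alpha I_1\int_0^1u^{(\alpha-1)/q}du=\sigma_x^\alpha\frac{qI_1}{\gamma-1}.$$

For $\alpha\ne1$, formula (4.11) with $s=1-\alpha$ and $l=1/q$ shows that $qI_1/(\gamma-1)=b_1$. For $\alpha=1$ we have $\gamma-1=q$ and $c_\pm=1/\pi$, and Frullani's integral gives

$$I_1=\frac1\pi\int_0^\infty\Big[(1+qa_+z^q)^{-1/q}-(1+qa_-z^q)^{-1/q}\Big]\frac{dz}z=\frac1{\pi q}\log\frac{a_-}{a_+}.$$

**Proof of (ii):** After a translation we may assume $x_0=0$. Put

$$\ell_s(z)=\log(1+s\langle z\rangle^q),\qquad\Omega(s)=\int_{1/2}^\infty\ell_s(z)z^{-1-\alpha}dz.$$

Then $s\le\theta_s(z)\le C\ell_s(z)$. Also $\Omega(s)\le CR_s^{-\alpha}$ if $q>\alpha$, and $\Omega(s)\le Cs\log(e/s)$ if $q\le\alpha$.

Let $\mu_{\rm ev}(y)=\mu(y)+\mu(-y)$. By (S), for each $\eta>0$ we have $|\mu_{\rm ev}(y)|\le\eta|y|^q+C_\eta$. The function $t\mapsto-\Phi_t(-z)$ solves $\dot y=\mu(y)-\mu_{\rm ev}(y)$ and starts at $z$. Since $\mu'\le L$, Gronwall's inequality and (3.1) give

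$$|\Phi_s(z)+\Phi_s(-z)|\le e^L\int_0^s\big[C\eta\min(\langle z\rangle^q,1/t)+C_\eta\big]dt\le C\eta\,\ell_s(z)+C_\eta's. \tag{4.15}$$

As $\nu$ is symmetric, $\mathcal A\Phi_s(w)=c_+\int_0^\infty\delta_s(w,z)z^{-1-\alpha}dz$, where

$$\delta_s(w,z)=\Phi_s(w+z)+\Phi_s(w-z)-2\Phi_s(w).$$

By (3.2), the range $z<\langle w\rangle/2$ contributes at most $C\theta_s(w)\langle w\rangle^{1-\alpha}$. This is at most $C\langle w\rangle\Omega(s)$, as one sees by restricting the integral defining $\Omega(s)$ to $z\ge\langle w\rangle$. For $z\ge\langle w\rangle/2$, write

$$\delta_s(w,z)=\int_{z-w}^{z+w}(\Phi_s'(y)-1)\,dy+\big[\Phi_s(z-w)+\Phi_s(w-z)\big]-2\big[\Phi_s(w)-w\big]. \tag{4.16}$$

By (3.2), (4.15) and (3.1) respectively, each of the three terms is at most $C\langle w\rangle\ell_s(z)$ in modulus. Hence

$$|\mathcal A\Phi_s(w)|\le C\langle w\rangle\,\Omega(s)\qquad\text{for all }w. \tag{4.17}$$

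Moreover, (3.4) and $\gamma>1$ imply that, for each $\eta>0$,

$$\sup_{t\le\Delta}E_y\big[\langle X_t\rangle1_{\{|X_t-x|>\eta\}}\big]\to0. \tag{4.18}$$

For $q\le\alpha$ the claim follows from (4.14), (4.17) and (4.18).

Let $q>\alpha$, let $s\to0$, and keep $w$ bounded. The range $z<\langle w\rangle/2$ contributes $O(s)=o(R_s^{-\alpha})$. In the other range substitute $z=R_s\zeta$. By Lemma 3.1, the first term in (4.16) tends to $2w(\phi_1'(\zeta)-1)$. The second tends to zero by (4.15), since $\eta$ is arbitrary. The third tends to zero by (3.1). All three are dominated by $C\log(1+\zeta^q)$, which is integrable against $\zeta^{-1-\alpha}d\zeta$. Thus, locally uniformly in $w$,

$$R_s^\alpha\mathcal A\Phi_s(w)\to wI_2,\qquad I_2=2c_+\int_0^\infty\big[(1+qa_+\zeta^q)^{-p/q}-1\big]\zeta^{-1-\alpha}d\zeta.$$

Insert this in (4.14), using (4.17), (4.18) and $\Delta=o(R^{-\alpha})$. We get

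$$R^\alpha\big(m_\Delta(y)-\mu(y)\big)\to\sigma_x^\alpha xI_2\int_0^1u^{\alpha/q}du=\sigma_x^\alpha x\,\frac{qI_2}\gamma.$$

Formula (4.11) with $s=-\alpha$ and $l=p/q$ gives $qI_2/\gamma=-b_2$. ∎

**Proof of Theorem 3.3.** Every subsequence has a further subsequence along which $\lambda_n$ converges in $[0,\infty]$. Along it Theorem 3.1 applies, with a nondegenerate limit and stochastic scale

$$\frac B\tau=\tau^{1/\alpha-1}\frac\rho{\lambda_n^{1/\alpha}}=R^{1-\alpha}\frac\rho{\lambda_n}. \tag{4.19}$$

Let $\alpha>1$. The ratio $\rho/\lambda_n^{1/\alpha}$ is bounded, so $B/\tau\to0$. Theorem 3.2 gives $\mu_n(x)\to\mu(x)$, and consistency follows.

If $\lambda_n\to0$, Theorem 3.1(i) gives the α-stable limit. Along a subsequence with $\lambda_n\to\lambda\in(0,\infty)$, any limit of $\tau^{1-1/\alpha}(\hat\mu(x)-d_n)$ is an affine image of $\xi_\lambda$. Its Lévy measure has tails $O(r^{-\gamma})$ with $\gamma>\alpha$, so it is not α-stable. Along a subsequence with $\lambda_n\to\infty$, we have $\rho/\lambda_n^{1/\alpha}\to0$, so any limit is degenerate. This proves (i).

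Let $\alpha\le1$. The centerings are deterministic and the limits nondegenerate, so consistency requires $B/\tau\to0$ along each of the subsequences above. By (4.19), this fails when $\lambda_n$ has a finite limit. Hence $\hat\mu(x)$ is consistent if and only if

$$\lambda_n\to\infty,\qquad B/\tau\to0,\qquad e_n\to0.$$

For $\alpha=1$, the first condition implies the second by (4.19), and $e_n\to b_1\sigma_x$. This proves (ii).

For $\alpha<1$ and $b_1\ne0$, we have $|e_n|\to\infty$. Under (S) we have $e_n\to0$, so only the first two conditions remain. For $\gamma\ne2$, the condition listed in (iii) says that the norming factor in Theorem 3.1(iii) or (v) tends to infinity. It implies $\lambda_n\to\infty$, because its exponent of $\Delta$ exceeds $\gamma/q$. For $\gamma=2$ we have $\lambda_n=nh\Delta^2R^{2-2\alpha}$. So $\lambda_n\to\infty$ and $nh\Delta^2/\log\lambda_n\to\infty$ hold together exactly when $nh\Delta^2/\log(1/\Delta)\to\infty$. This proves (iii). ∎

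**Proof of Corollary 3.1.** Here $q\ge2>\alpha$ and $\gamma>2$, and (S) holds by Remark 2.1. The limit follows from Theorems 3.1(v) and 3.2(ii). For the stated $h$ and $\Delta$, we have $\lambda_n\asymp T^{4/(3\alpha+4)}$ and $h^2\asymp\Delta^{\alpha/q}\asymp r_n^{-1}\asymp T^{-2\alpha/(3\alpha+4)}$. ∎
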